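# A SHORT PROOF OF STRONG CONVERGENCE FOR A MEIR–KEELER VISCOSITY METHOD WITH FIXED POINT AND SPLIT FEASIBILITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lv and Fong on viscosity approximation with a Meir–Keeler contraction, for a split feasibility problem and countably many nonexpansive mappings having a common solution in a Hilbert space. One inequality shows that, outside any ball around the selected solution, only finitely many steps fail to make a prescribed amount of progress. The proof uses no convergence lemma for real sequences, no case distinction and no limit $W$-mapping. The three bounded variation hypotheses of the original theorem are not needed.

**Keywords.** Meir–Keeler contraction; Nonexpansive mapping; Split feasibility problem; Strong convergence; Viscosity approximation.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. We write $P_D$ for the nearest point projection onto a nonempty closed convex set $D$, and $F(T)$ for the fixed point set of a mapping $T$.

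The split feasibility problem of Censor and Elfving [4] asks for a point of
$$Sol(SFP)=\{x\in C: Ax\in Q\}.$$
Its applications to signal processing and image reconstruction are described in [3]. Suppose also that $T_1,T_2,\dots:C\to C$ are nonexpansive, that is, $\|T_ix-T_iy\|\le\|x-y\|$ for all $x,y\in C$. The problem considered here is to find a point of
$$\Omega=Sol(SFP)\cap\bigcap_{i=1}^\infty F(T_i).$$

A mapping $g:C\to H_1$ is a *Meir–Keeler (MK) contraction* if for every $t>0$ there is $s>0$ such that, for $x,y\in C$,
$$t\le\|x-y\|<t+s\quad\Longrightarrow\quad\|g(x)-g(y)\|<t. \tag{1.1}$$
Meir and Keeler [9] proved that a self-mapping of a nonempty complete metric space with this property has exactly one fixed point.

To approximate a fixed point of a nonexpansive mapping $T$ in norm, Halpern [5] used the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$. In 1992, Wittmann [16] proved its convergence in Hilbert space when $F(T)\neq\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. In 2000, Moudafi [10] replaced $u$ by $g(x_n)$, where $g$ is a Banach contraction. In 2007, Suzuki [15] reached MK contractions by comparing the viscosity sequence with an auxiliary Halpern sequence.

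In 2023, Lv and Fong [7, Theorem 3.1] gave a strong convergence theorem for the method
$$x_1\in C,\qquad x_{n+1}=P_C\Big(\alpha_ng(x_n)+\gamma_n\big(x_n-\mu_nA^*(I-P_Q)Ax_n\big)+\beta_nW_nx_n\Big), \tag{1.2}$$
where $W_n$ is the nested average of $T_1,\dots,T_n$ recalled in Section 2. They bound the sequence and deduce $x_{n+1}-x_n\to0$ from bounded variation of the parameters. They then pass to the limit mapping $W=\lim W_n$ and conclude with a lemma on recursive inequalities.

A known way to avoid variation conditions, due to Maingé [8], is to examine the indices at which the distance to the solution fails to decrease. Related lemmas on real sequences appear in [2, 6, 12]. Aoyama and Toyoda [1] combine this idea with Xu's lemma [17] to treat strongly nonexpansive sequences. The closest argument we know is that of Sulaver [14, Theorem 4.3], for a different $W$-mapping scheme with a Banach contraction. It already avoids variation conditions and the limit mapping. It proves boundedness, locates weak cluster points, and derives a recursion for squared distances. It then treats separately the cases in which the distances are and are not eventually monotone. An MK contraction calls for a further argument, such as Suzuki's comparison.

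In this paper we prove the theorem of Lv and Fong from a single inequality for unsquared distances, (3.3) below. It is applied only at the steps that end outside a given ball and reduce the distance by less than a fixed multiple of $\alpha_n$. At those steps it gives boundedness, vanishing residuals and the final contradiction. The global bound, the squared recursion, the two cases and the auxiliary sequence are therefore all unnecessary. Beyond elementary Hilbert space facts, the only result used without proof is the Meir–Keeler fixed point theorem, which serves to define the limit.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. The projection $P_D$ is nonexpansive, and for $z\in D$,
$$z=P_Dx\iff\langle x-z,y-z\rangle\le0\quad\forall y\in D. \tag{2.1}$$
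We also use the identity
$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2. \tag{2.2}$$

The set $\Omega$ is closed and convex. Only the convexity of $F(T_i)$ needs comment. If $a,b\in F(T_i)$, $t\in[0,1]$ and $z=ta+(1-t)b$, then (2.2) and nonexpansivity give
$$\|z-T_iz\|^2\le t\|a-z\|^2+(1-t)\|b-z\|^2-t(1-t)\|a-b\|^2=0.$$

Fix $\delta_1,\delta_2,\dots\in(0,1)$. Following Shimoji and Takahashi [13], define
$$V_{n,n+1}=I,\qquad V_{n,k}=\delta_kT_kV_{n,k+1}+(1-\delta_k)I\quad(k=n,\dots,1),\qquad W_n=V_{n,1}. \tag{2.3}$$
Fix also real numbers $\mu_n$ with
$$0<\mu\le\mu_n\le\mu',\qquad \mu'\|A\|^2<2, \tag{2.4}$$
and put $U_n=I-\mu_nA^*(I-P_Q)A$.

We need one fact about each of $g$, $U_n$ and $W_n$. All three are versions of known facts, and we prove them in full. The first is an additive form of [15, Proposition 2].

**Lemma 2.1.** *An MK contraction $g:C\to H_1$ is nonexpansive, and for every $\varepsilon>0$ there is $\eta>0$ such that*
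$$\|x-y\|-\|g(x)-g(y)\|\ge2\eta\,\big\lfloor\|x-y\|/\varepsilon\big\rfloor\qquad\forall x,y\in C.$$

*Proof.* For $x\ne y$, taking $t=\|x-y\|$ in (1.1) gives nonexpansivity. Taking $t=\varepsilon/2$ gives $r\in(\varepsilon/2,\varepsilon)$ such that points at distance $r$ have images at distance less than $\varepsilon/2$. Cut the segment $[x,y]$ into $m=\lfloor\|x-y\|/\varepsilon\rfloor$ pieces of length $r$ and one remaining piece. Then $\|g(x)-g(y)\|\le m\varepsilon/2+(\|x-y\|-mr)$, so we may take $2\eta=r-\varepsilon/2$. □

In the next two lemmas, $\{x_n\}$ is any sequence in $C$, and limits are taken along any fixed infinite set of indices. Lemma 2.2 rests on the usual estimate for the CQ method; see [3].

**Lemma 2.2.** *Let $p\in\Omega$. Then $\|x_n-p\|-\|U_nx_n-p\|\ge0$. If this difference tends to $0$ and $x_n\rightharpoonup q$, then $U_nx_n-x_n\to0$ and $q\in Sol(SFP)$.*

*Proof.* Put $r_n=(I-P_Q)Ax_n$. Since $Ap\in Q$, (2.1) gives $\langle r_n,Ax_n-Ap\rangle\ge\|r_n\|^2$. Expanding the square, we get
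$$\|x_n-p\|^2-\|U_nx_n-p\|^2\ge\mu(2-\mu'\|A\|^2)\|r_n\|^2.$$
This proves the first claim. Under the further hypotheses $\{x_n\}$ is bounded, so the left side tends to $0$ and $r_n\to0$. Hence $U_nx_n-x_n=-\mu_nA^*r_n\to0$ and $P_QAx_n=Ax_n-r_n\rightharpoonup Aq$. By weak closedness, $q\in C$ and $Aq\in Q$. □

Inequality (2.5) below appears in the proof of [14, Theorem 3.1]. The last step of the lemma is the classical demiclosedness argument [11].

**Lemma 2.3.** *Let $p\in\Omega$. Then $\|x_n-p\|-\|W_nx_n-p\|\ge0$. If this difference tends to $0$ and $x_n\rightharpoonup q$, then $W_nx_n-x_n\to0$ and $q\in\bigcap_kF(T_k)$.*

*Proof.* Each $V_{n,k}$ is a nonexpansive self-mapping of $C$ fixing $p$. Thus $e_{n,k}=\|x_n-p\|^2-\|V_{n,k}x_n-p\|^2\ge0$, and $k=1$ gives the first claim. For $n\ge k$, put $h_{n,k}=T_kV_{n,k+1}x_n-x_n$. By (2.2) and nonexpansivity of $T_k$,
$$e_{n,k}\ge\delta_ke_{n,k+1}+\delta_k(1-\delta_k)\|h_{n,k}\|^2. \tag{2.5}$$
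Under the further hypotheses, $q\in C$ and $e_{n,1}\to0$. Induction on $k$ gives $e_{n,k}\to0$ and $h_{n,k}\to0$ for every fixed $k$. Hence $V_{n,k}x_n-x_n=\delta_kh_{n,k}\to0$, and in particular $W_nx_n-x_n\to0$. Moreover,
$$\|x_n-T_kq\|\le\|h_{n,k}\|+\|V_{n,k+1}x_n-q\|\le\|x_n-q\|+o(1).$$
Since $x_n\rightharpoonup q$, it follows that
$$\|q-T_kq\|^2=\lim_n\big(\|x_n-T_kq\|^2-\|x_n-q\|^2\big)\le0.\qquad\square$$

## 3. Main results

**Theorem 3.1.** *Let $T_i:C\to C$, $i\ge1$, be nonexpansive with $\Omega\ne\emptyset$, and let $g:C\to H_1$ be an MK contraction. Let $W_n$ be given by (2.3), and let $\{\mu_n\}$ satisfy (2.4). Suppose that $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy*
$$\alpha_n+\beta_n+\gamma_n=1,\qquad\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad0<\gamma\le\gamma_n\le\gamma'<1.$$
*Then the sequence (1.2) converges strongly to the unique $p\in\Omega$ such that*
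$$\langle g(p)-p,x-p\rangle\le0\qquad\forall x\in\Omega. \tag{3.1}$$

*Proof.* Since $P_\Omega$ is nonexpansive, $P_\Omega g:C\to C$ is an MK contraction. It has a unique fixed point $p$ by [9], and by (2.1) this is the unique solution of (3.1) in $\Omega$.

Put $d_n=\|x_n-p\|$. Fix $\varepsilon>0$, take $\eta$ from Lemma 2.1, and let
$$J=\big\{n:\ d_{n+1}>\max\{2\varepsilon,\ d_n-\eta\alpha_n\}\big\}. \tag{3.2}$$
It suffices to prove that $J$ is finite. Indeed, if $J$ contains no index $n\ge N$, then by induction
$$d_{n+1}\le\max\Big\{2\varepsilon,\ d_N-\eta\sum_{i=N}^n\alpha_i\Big\}\qquad(n\ge N).$$
The right side equals $2\varepsilon$ for large $n$, and $\varepsilon$ is arbitrary.

For $n\in J$, put
$$b_n=\frac{\langle g(p)-p,\,x_{n+1}-p\rangle}{d_{n+1}}\le\|g(p)-p\|.$$
By (1.2) and (2.1),
$$d_{n+1}^2\le\langle\alpha_ng(x_n)+\gamma_nU_nx_n+\beta_nW_nx_n-p,\ x_{n+1}-p\rangle.$$
The Cauchy–Schwarz inequality and division by $d_{n+1}$ give
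$$d_{n+1}\le\alpha_nb_n+\alpha_n\|g(x_n)-g(p)\|+\gamma_n\|U_nx_n-p\|+\beta_n\|W_nx_n-p\|.$$
Since $d_{n+1}>d_n-\eta\alpha_n$ and $\alpha_n+\beta_n+\gamma_n=1$, we obtain, for $n\in J$,
$$\big[d_n-\|g(x_n)-g(p)\|\big]+\frac{\gamma_n}{\alpha_n}\big[d_n-\|U_nx_n-p\|\big]+\frac{\beta_n}{\alpha_n}\big[d_n-\|W_nx_n-p\|\big]\le\eta+b_n. \tag{3.3}$$
The three brackets are nonnegative by Lemmas 2.1–2.3, and the right side is bounded above.

Suppose that $J$ is infinite. The first bracket is at least $2\eta\lfloor d_n/\varepsilon\rfloor$, so $\{x_n\}_{n\in J}$ is bounded. Choose an infinite subset of $J$ along which $x_n\rightharpoonup q$, and take all limits along it.

Since $\gamma_n/\alpha_n\to\infty$ and $\beta_n/\alpha_n\ge(1-\gamma')/\alpha_n-1\to\infty$, the second and third brackets tend to $0$. Lemmas 2.2 and 2.3 now give $q\in\Omega$. As $x_n=P_Cx_n$ and $g(x_n)-x_n$ stays bounded, they also give
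$$\|x_{n+1}-x_n\|\le\alpha_n\|g(x_n)-x_n\|+\gamma_n\|U_nx_n-x_n\|+\beta_n\|W_nx_n-x_n\|\to0.$$
Thus $x_{n+1}\rightharpoonup q$. Also $d_n\ge\varepsilon$ eventually, because $d_{n+1}>2\varepsilon$. The first bracket is then at least $2\eta$, so (3.3) forces $b_n\ge\eta$. Therefore
$$\langle g(p)-p,q-p\rangle=\lim_n b_nd_{n+1}\ge2\varepsilon\eta>0,$$
which contradicts (3.1). Hence $J$ is finite. □

The two corollaries of [7] follow, also without variation conditions.

**Corollary 3.2.** *Let $g$ and the parameters be as in Theorem 3.1. Let $T:C\to C$ be nonexpansive with $\Omega:=Sol(SFP)\cap F(T)\ne\emptyset$. Then the sequence*
$$x_1\in C,\qquad x_{n+1}=P_C\big(\alpha_ng(x_n)+\gamma_nU_nx_n+\beta_nTx_n\big)$$
*converges strongly to the unique solution $p\in\Omega$ of (3.1).*

*Proof.* Choose $\theta\in(0,\gamma)$ with $\mu'\|A\|^2\gamma/(\gamma-\theta)<2$. Take $T_1=T$, $T_i=I$ for $i\ge2$, and $\delta_1=1/(1+\theta)$, so that $W_n=(T+\theta I)/(1+\theta)$. The iteration is then (1.2) with parameters $\alpha_n$ and
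$$\tilde\beta_n=(1+\theta)\beta_n,\qquad\tilde\gamma_n=\gamma_n-\theta\beta_n\in[\gamma-\theta,\gamma'],\qquad\tilde\mu_n=\frac{\gamma_n\mu_n}{\tilde\gamma_n}\in\Big[\mu,\frac{\mu'\gamma}{\gamma-\theta}\Big].$$
These satisfy the hypotheses of Theorem 3.1. □

**Corollary 3.3.** *Let $g$ and the parameters be as in Theorem 3.1, and suppose that $\Omega:=Sol(SFP)\ne\emptyset$. Then the sequence*
$$x_1\in C,\qquad x_{n+1}=P_C\big(\alpha_ng(x_n)+\gamma_nU_nx_n+\beta_nx_n\big)$$
*converges strongly to the unique solution $p\in\Omega$ of (3.1).*

*Proof.* Take $T_i=I$ for every $i$ in Theorem 3.1. □

**Remark 3.4.** Theorem 3.1 contains [7, Theorem 3.1]. That result assumes in addition that $\sum|\alpha_{n+1}-\alpha_n|$, $\sum|\gamma_{n+1}-\gamma_n|$ and $\sum|\mu_{n+1}-\mu_n|$ are finite, and it has the standing assumptions $\sup_n\delta_n<1$ and $\sum_n\delta_1\cdots\delta_n<\infty$. Assumptions of these kinds were removed in [14] for the scheme studied there. In our proof, the bounds on $\gamma_n$ are used only to obtain $\alpha_n/\gamma_n\to0$ and $\alpha_n/\beta_n\to0$, so these two conditions may replace them in Theorem 3.1.

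## References

[1] K. Aoyama, M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.

[2] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

[3] C. Byrne, A unified treatment of some iterative algorithms in signal processing and image reconstruction, Inverse Probl. 20 (2004) 103–120.

[4] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor. 8 (1994) 221–239.

[5] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[6] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013 (2013) 942315.

[7] S. Lv, C.S. Fong, Viscosity approximation with MK contractions for a common fixed point problem and a split feasibility problem, J. Nonlinear Funct. Anal. 2023 (2023) 23.

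[8] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

[9] A. Meir, E. Keeler, A theorem on contraction mappings, J. Math. Anal. Appl. 28 (1969) 326–329.

[10] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[11] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.

[12] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.

[13] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, Taiwanese J. Math. 5 (2001) 387–404.

[14] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, arXiv:2612.42517.

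[15] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007) 342–352.

[16] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992) 486–491.

[17] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.
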